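# Sharp Worst-Case Accuracy of Reduced-Order Reachable Sets for One-Dimensional Reaction–Diffusion Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reachable set of an uncertain reaction–diffusion equation can be certified by computing a set in an $r$-dimensional space and inflating it by an $L^2$ ball. We determine how tight such a certificate can be at a fixed positive time, in the worst case over the class studied by Ouchdiri, Maghenem, Benjelloun and Saoud. This class consists of scalar equations on an interval, with uniformly bounded $C^{1,1}$ reactions and $C^3$ initial data that depend on $m$ parameters through a fixed number of Lipschitz coefficients. For parameter sets of diameter $\rho\le1$, the optimal Hausdorff error has order $\rho^2r^{-4}$ if $m=1$, and $\min\{r^{-4},\rho^2r^{-3}\}$ for every $m\ge2$. Thus, with two or more parameters, no basis improves on the worst-case order of the cosine basis until $\rho$ falls below $r^{-1/2}$. Adaptive splitting does not remove this threshold: for $m\ge2$ and $\rho=1$, unions of up to $r^{m/2}$ certificates, each with its own space, have worst-case error at least of order $(r\log r)^{-4}$. The lower bounds use oscillating reactions that depend on $r$, with uncertainty in the initial condition only.

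## I. Introduction

Reachability analysis for an uncertain reaction–diffusion equation must enclose a set of functions, whereas set-propagation tools work in finite dimension and slow down as the dimension grows. It is therefore natural to ask what accuracy can be certified with a given dimension.

Ouchdiri et al. [1] reduce the equation to an ODE of dimension $r$ by finite elements and proper orthogonal decomposition (POD) [2]. They enclose the reachable set of this ODE up to an error $\eta$, and inflate the result by an $L^2$ ball. The Hausdorff error is then at most $2\varepsilon_h+2\varepsilon_r+\eta$. Here $\varepsilon_h$ is the finite element error, and $\varepsilon_r$ is controlled by the discarded singular values and the spacing of the sampled parameters. This bound gives no rate in $r$. To tighten it, the authors suggest more modes or a finer splitting of the parameter set. We ask how much these two resources can achieve, even if every piece receives its own optimal basis.

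The question concerns Kolmogorov widths [3] and their version for libraries of spaces [4]. Widths of reachable sets of bilinear control systems are bounded from above in [5], and widths under holomorphic maps in [6], [7]. Local bases on a partition of the parameter set are developed in [8]. The trade-off between the number of cells and the local dimension is bounded from above in [9]–[11], by means of analytic dependence on the parameters. Such dependence is not available for $C^{1,1}$ reactions. Algebraic lower bounds are known for transport problems [12], [13], where the flow does not smooth the data. We know of no earlier bounds for a semilinear parabolic equation that match in both the dimension and the cell size.

This paper proves such bounds, in the worst case over the class of [1] and at a fixed time. The answer separates one parameter from two, and its exponents do not change as further parameters are added. For the upper bounds, we supplement the Taylor spaces familiar from [9] with a discretization of the *values* of the solution. For the lower bounds, we recover an oscillating reaction from the state by a linear operator, and build that reaction from Rudin–Shapiro polynomials [14]. To treat arbitrary unions of certificates, we use random signs and the stability of the Brascamp–Lieb inequality [15].

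Section II defines the class and the certificates and prepares three lemmas. Section III contains the main results and their proofs. Section IV illustrates them, and Section V lists what remains open.

**Notation.** We write $\Omega=(0,\pi)$. The $L^2$ norm and inner product on the interval at hand are $\|\cdot\|$ and $(\cdot,\cdot)$. The closed unit ball of $L^2(\Omega)$ is $\mathbb B$, the Hausdorff distance is $d_H$, and Lebesgue measure is $|\cdot|$. The space $\mathbb R^m$ carries the maximum norm. The $C^3$ and $C^{1,1}$ norms are the largest supremum norm of a derivative of order at most three and two, respectively. The operator $A$ is $-\partial_{xx}$ with Neumann conditions, $\Pi_N$ is the orthogonal projector onto $\operatorname{span}\{\cos jx:0\le j<N\}$, and $\Pi_N^\perp=I-\Pi_N$. Unless stated otherwise, positive constants $c,C,r_0$ depend only on the numbers $T,m,Q,B$ below. The symbol $\asymp$ means equality up to such constants.

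## II. Certificates for Reaction–Diffusion Systems

Fix $T>0$, $B\ge1$, and integers $m\ge1$ and $Q\ge m+1$. For $p$ in a nonempty compact set $P\subset\mathbb R^m$, consider

$$
\Sigma:\quad\begin{cases}\partial_tu=d(p)\,\partial_{xx}u+f(u;p)&\text{in }\Omega\times(0,T],\\ \partial_xu=0&\text{on }\partial\Omega\times(0,T],\\ u=u_0(\cdot\,;p)&\text{at }t=0.\end{cases}
$$

**Assumption 1.** For all $p\in P$, we have $1/B\le d(p)\le B$, $\ 0\le u_0(\cdot\,;p)\le1$, and $f(0;p)\ge0\ge f(1;p)$.

**Assumption 2.** The data have the form

$$
f(u;p)=\sum_{l=1}^Q\theta_l(p)f_l(u),\qquad u_0(\cdot\,;p)=\sum_{l=1}^Q\xi_l(p)u_0^l ,
$$

where $\|f_l\|_{C^{1,1}[0,1]}\le B$, $\|u_0^l\|_{C^3}\le B$, and $\partial_xu_0^l=0$ on $\partial\Omega$. The functions $d,\theta_l,\xi_l$ are $B$-Lipschitz and bounded by $B$.

Let $\mathfrak S_m(\rho)$ be the class of these systems with $\operatorname{diam}P\le\rho$. The reachable set is $\mathcal R=\{u(T;p):p\in P\}$.

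**Remark 1.** These are the assumptions of [1], with $P$ compact, the variables rescaled and the bounds made uniform. Solutions exist, are unique and stay in $[0,1]$; see [16]. We extend each $f_l$ affinely outside $[0,1]$, so that $f_l'$ is bounded and Lipschitz on $\mathbb R$.

### A. Step 1: From Certificates to Widths

An *$r$-certificate* is a set $\mathcal C+\varepsilon\mathbb B$, where $\varepsilon\ge0$ and $\mathcal C$ is a nonempty subset of a subspace $X\subset L^2(\Omega)$ with $\dim X\le r$. The enclosure of [1] is of this form. Define

$$
\operatorname{err}_{r,K}(\Sigma)=\inf\big\{d_H(\widehat{\mathcal R},\mathcal R):\ \widehat{\mathcal R}\supset\mathcal R\text{ is a union of at most }K\ r\text{-certificates}\big\},
$$

$$
w_{r,K}(\Sigma)=\inf_{\dim X_1,\dots,\dim X_K\le r}\ \sup_{v\in\mathcal R}\ \min_j\operatorname{dist}(v,X_j).
$$

No restriction is placed on how the spaces or the sets are computed.

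**Lemma 1.** *We have $w_{r,K}\le\operatorname{err}_{r,K}\le2w_{r,K}$. Moreover, the Hausdorff distance from $\mathcal R$ to a union of certificates is at least the largest of their radii.*

*Proof.* The set $\mathcal R$ is compact, since $p\mapsto u(T;p)$ is continuous by Lemma 2(iii) below. Let $v\in\mathcal C_j$ and let $(e_n)$ be orthonormal. Then

$$
\operatorname{dist}(v+\varepsilon_je_n,\mathcal R)\ge\varepsilon_j-\sup_{u\in\mathcal R}|(v-u,e_n)|\longrightarrow\varepsilon_j .
$$

This proves the second claim. If the union contains $\mathcal R$, then $\max_j\varepsilon_j\ge w_{r,K}$, which gives the lower bound.

Conversely, suppose that $X_1,\dots,X_K$ approximate $\mathcal R$ within $\varepsilon$. Take the nonempty sets among $\mathcal C_j=\{v\in X_j:\operatorname{dist}(v,\mathcal R)\le\varepsilon\}$. The union of the sets $\mathcal C_j+\varepsilon\mathbb B$ contains $\mathcal R$ and lies within $2\varepsilon$ of it. ∎

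### B. Step 2: Smoothing Estimates

We use the norms

$$
[v]_j=\|v\|+\sup_{N\ge1}N^j\|\Pi_N^\perp v\|.
$$

Integration by parts gives $[v]_j\le C\|v\|_{H^j}$ for $j\le3$, provided that $v$ satisfies the Neumann condition when $j\ge2$. Summing over dyadic blocks of frequencies gives

$$
\|v\|_{H^1}\le C[v]_2,\qquad \|v\|_{H^2}+[Av]_1\le C[v]_3. \tag{1}
$$

For $d\in[1/B,B]$, put $\mathcal DF(t)=\int_0^te^{-d(t-s)A}F(s)\,ds$. Then

$$
\|\Pi_N^\perp\mathcal DF(t)\|\le\int_0^te^{-(t-s)N^2/B}\|\Pi_N^\perp F(s)\|\,ds, \tag{2}
$$

and consequently

$$
[\mathcal DF(t)]_{j+2}\le C\sup_s\,[F(s)]_j. \tag{3}
$$

**Lemma 2.** *Let $\Sigma\in\mathfrak S_m(\rho)$, $\ p,\bar p\in P$ and $s,t\in[0,T]$.*

*(i) Suppose that $\partial_tz+dAz=bz+F$ with $\sup_t\|b\|_{H^1}\le C$. Put $E=[z(0)]_3+\sup_t[F]_1$. Then $[z(t)]_3\le CE$ and $\|z(t)-z(s)\|\le CE|t-s|$.*

*(ii) We have $[u(t;p)]_3\le C$ and $\|\Pi_N^\perp u(t;p)\|\le CN^{-4}+CN^{-3}e^{-tN^2/B}$.*

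*(iii) The difference $\delta=u(\cdot\,;p)-u(\cdot\,;\bar p)$ satisfies $[\delta(t)]_3\le C\rho$ and $\|\delta(t)-\delta(s)\|\le C\rho|t-s|$.*

*Proof.* (i) Gronwall's lemma gives $\|z\|\le CE$. Then (3) with $j=0$ and (1) give $\|z\|_{H^1}\le CE$. Since $H^1(\Omega)$ is an algebra, (3) with $j=1$ gives $[z]_3\le CE$. The equation now yields $\|\partial_tz\|\le CE$.

(ii) Write $u=e^{-dtA}u_0+\mathcal Df(u)$. Since $f(u)$ is bounded, (3) bounds $u$, and hence $f(u)$, in $H^1$. A second application gives $[u]_3\le C$. Thus $\partial_x(f(u))=f'(u)\partial_xu$ is bounded in $H^1$ and vanishes on $\partial\Omega$. It follows that $[f(u)]_2\le C$ and $[\mathcal Df(u)]_4\le C$, which proves the claim.

(iii) A bar denotes evaluation at $\bar p$, and $\Delta$ denotes the increment from $\bar p$ to $p$. We have

$$
\partial_t\delta+\bar dA\delta=\bar f(u)-\bar f(\bar u)-\Delta d\,Au+\sum_l\Delta\theta_l\,f_l(u). \tag{4}
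$$

Apply (i) with $b=\int_0^1\bar f'(\bar u+\tau\delta)\,d\tau$. By (ii) and (1), $b$ is bounded in $H^1$ and $E\le C\rho$. ∎

### C. Step 3: Recovering the Reaction from the State

All our lower bounds come from small perturbations of the heat equation. Let $0<\sigma\le1$, let $D\subset[0,1/\sigma]^m$ be nonempty and compact, and consider the heat solutions

$$
U(t;q)=e^{(T-t)A}\Big(\phi_0+\sum_{i=1}^mq_i\phi_i\Big),\qquad \phi_i\in\operatorname{ran}\Pi_{2m},\quad q\in D .
$$

Let $H\in C^\infty(\mathbb R)$ and let $k$ be a positive integer. We require that, for some $\Lambda\ge1$, all $q\in D$ and all $t\in[0,T]$,

$$
\|\phi_i\|\le\Lambda,\quad |U_{xx}|\le\Lambda,\quad |U_x|\ge\Lambda^{-1}\sin x,\quad |H^{(j)}|\le\Lambda k^j\ \ (0\le j\le3). \tag{5}
$$

Put $h=H'/k$ and define the *profiles*

$$
g_{t,q}(y)=h\big(U(\arccos y,t;q)\big),\qquad y\in(-1,1).
$$

**Lemma 3.** *Let $\kappa\in(0,1)$ and assume (5). If $k\ge k_0$, there is a system satisfying Assumptions 1 and 2, with $P=\sigma D$, $d=1$ and $f$ independent of $p$, that has the following property. For every subspace $X\subset L^2(\Omega)$ of dimension at most $r$, there is a subspace $X'\subset L^2(-1,1)$ of dimension at most $r':=r+2m$ such that*

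$$
\operatorname{dist}(g_{t,q},X')\le\kappa+C\sigma^{-2}k^4\operatorname{dist}\big(u(t;\sigma q),X\big) \tag{6}
$$

*for all $q\in D$ and $t\in[T/2,T]$. Here $k_0$ and $C$ depend only on $T,m,\Lambda,\kappa$.*

*Proof.* Until the last paragraph, constants depend only on $T,m,\Lambda$.

*The system.* For a small $c_0>0$, put $a=c_0\sigma$ and $\gamma=c_0a$. Let $v$ solve

$$
\partial_tv+Av=\gamma k^{-2}h(v),\qquad v(0)=U(0;q).
$$

The maximum principle gives $|v-U|\le Ck^{-2}$. Since $|aU|\le Cc_0$, the function $u=\frac12+av$ stays in $[\frac14,\frac34]$. Fix $\zeta\in C_c^\infty(0,1)$ equal to one on that interval. Then $u$ solves $\Sigma$ with $p=\sigma q$ and

$$
f(u)=a\gamma k^{-2}\zeta(u)\,h\Big(\frac{u-1/2}{a}\Big),\qquad u_0=\Big(\tfrac12+ae^{TA}\phi_0\Big)+\sum_ip_i\,c_0e^{TA}\phi_i .
$$

We have $\|f\|_{C^{1,1}}\le C\gamma/a=Cc_0$. Both assumptions therefore hold when $c_0$ is small.

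*The recovery estimate.* Put $F(s)=h(U(s;q))$. We claim that, for all $N\ge1$,

$$
\big\|\gamma^{-1}k^2A\Pi_N(v-U)(t)-F(t)\big\|\le C\big(k/N+k^{-1/8}\log 2N\big). \tag{7}
$$

The first term inside the norm equals $\int_0^tA\Pi_Ne^{-\tau A}h(v(t-\tau))\,d\tau$. The operator $A\Pi_Ne^{-\tau A}$ has norm at most $\min\{N^2,1/\tau\}$, whose integral over $[0,T]$ is at most $C\log2N$. Since $|h(v)-F|\le C/k$, we may replace $h(v)$ by $F$.

Let $\tau_0=k^{-5/4}T/2$. We first show that

$$
\|e^{-\tau_0A/2}F(s)\|\le Ck^{-1/8},\qquad 0\le s\le T. \tag{8}
$$

Set $\nu=k^{-1/4}$, $\ \chi=U_x/(U_x^2+\nu^2)$ and $F_1=k^{-1}H(U)\chi$. Then $|\chi|\le\nu^{-1}$, $|\chi_x|\le\Lambda\nu^{-2}$, and

$$
F-\partial_xF_1=\frac{\nu^2F}{U_x^2+\nu^2}-k^{-1}H(U)\chi_x .
$$

By the lower bound on $|U_x|$, this function has norm at most $C\nu^{1/2}+Ck^{-1}\nu^{-2}\le Ck^{-1/8}$. Since $F_1$ vanishes on $\partial\Omega$, its sine expansion gives

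$$
\|e^{-\tau_0A/2}\partial_xF_1\|\le C\tau_0^{-1/2}\|F_1\|\le Ck^{5/8}k^{-3/4}.
$$

This proves (8).

Writing $e^{-\tau A}=e^{-\tau A/2}e^{-\tau A/2}$ and using (8), we bound the integral over $\tau\ge\tau_0$ by $Ck^{-1/8}\log2N$. For $\tau\le\tau_0$ we have $\|F(t-\tau)-F(t)\|\le Ck\tau$, so

$$
\int_0^{\tau_0}A\Pi_Ne^{-\tau A}F(t-\tau)\,d\tau=\Pi_N(I-e^{-\tau_0A})F(t)+O(k\tau_0).
$$

Together with (8) and $\|\Pi_N^\perp F\|\le\|\partial_xF\|/N\le Ck/N$, this proves (7).

*Conclusion.* Take $N$ to be a large fixed multiple of $k$, and then take $k_0$ large, so that the right side of (7) is at most $\kappa$. Define

$$
\mathcal Lw=(a\gamma)^{-1}k^2\,(A\Pi_Nw)\circ\arccos .
$$

Composition with $\arccos$ is a contraction from $L^2(\Omega)$ to $L^2(-1,1)$, so $\|\mathcal L\|\le C\sigma^{-2}k^4$. By (7), $\mathcal L(u-\frac12-aU)(t)$ is within $\kappa$ of $g_{t,q}$. Hence (6) holds with $X'=\mathcal L(X+\operatorname{ran}\Pi_{2m})$. ∎

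## III. Main Result

We now estimate the worst-case errors

$$
G_m(r,\rho)=\sup_{\Sigma\in\mathfrak S_m(\rho)}\operatorname{err}_{r,1}(\Sigma),\qquad \Gamma_m(r,K)=\sup_{\Sigma\in\mathfrak S_m(1)}\operatorname{err}_{r,K}(\Sigma).
$$

Throughout, $r\ge r_0$, $\ 0<\rho\le1$, $\ K\ge1$ and $\ell=\log(rK)$.

**Proposition 1.** *Let $\Sigma\in\mathfrak S_m(\rho)$.*

*(i) The cosine Galerkin model $\partial_tu_r+d(p)Au_r=\Pi_rf(u_r;p)$, $\ u_r(0)=\Pi_ru_0$, satisfies $\|u(T;p)-u_r(T;p)\|\le Cr^{-4}$ for all $p\in P$.*

*(ii) If $m=1$, then $w_{r,1}(\Sigma)\le C\rho^2r^{-4}$.*

*(iii) For every $m$, we have $w_{r,1}(\Sigma)\le C\rho^2r^{-3}$.*

**Proposition 2.** *For each of the following statements there is a system in $\mathfrak S_m(\rho)$, depending on $r$ and $\rho$, that satisfies it.*

*(i) $w_{r,1}(\Sigma)\ge c\rho^2r^{-4}$.*

*(ii) $w_{r,1}(\Sigma)\ge c\min\{r^{-4},\rho^2r^{-3}\}$, provided that $m\ge2$.*

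*(iii) $P$ is a single point, and $\sup_{T/2\le t\le T}\operatorname{dist}(u(t),X)\ge cr^{-4}$ whenever $\dim X\le r$.*

**Proposition 3.** *There is a system in $\mathfrak S_m(1)$, depending on $r$ and $K$, with*

$$
w_{r,K}(\Sigma)\ge\begin{cases}cK^{-2}(r\ell)^{-4},&m=1,\\ c\min\{(r\ell)^{-4},\,K^{-4/m}(r\ell)^{-2}\},&m\ge2.\end{cases}
$$

These propositions give the following two theorems.

**Theorem 1 (one certificate).** *Under Assumptions 1 and 2, uniformly in $r\ge r_0$ and $0<\rho\le1$,*

$$
G_1(r,\rho)\asymp\rho^2r^{-4},\qquad G_m(r,\rho)\asymp\min\{r^{-4},\rho^2r^{-3}\}\quad(m\ge2).
$$

**Theorem 2 (arbitrary unions).** *Under Assumptions 1 and 2, the following hold for $r\ge r_0$.*

*(i) If $m=1$, then $cK^{-2}(r\ell)^{-4}\le\Gamma_1(r,K)\le CK^{-2}r^{-4}$.*

*(ii) If $m\ge2$ and $K\le r^{m/2}$, then $c(r\log r)^{-4}\le\Gamma_m(r,K)\le Cr^{-4}$.*

*(iii) If $m\ge2$ and $K\ge r^{m/2}$, then $c\,\ell^{-4}K^{-4/m}r^{-2}\le\Gamma_m(r,K)\le CK^{-2/m}r^{-3}$.*

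*In particular, for $m\ge2$, a budget of $K=\lfloor r^\alpha\rfloor$ certificates improves the worst-case exponent $4$ if and only if $\alpha>m/2$.*

*Proof of Theorems 1 and 2.* By Lemma 1, we may replace errors by widths. Theorem 1 then follows from Propositions 1 and 2, and the lower bounds of Theorem 2 follow from Proposition 3. For its upper bounds, cover $P$ by $\lfloor K^{1/m}\rfloor^m$ cubes of side at most $2K^{-1/m}$ and apply Proposition 1 in each. ∎

**Remark 2.** The method of [1] uses one space for all times, and its constants $\varepsilon_h,\varepsilon_r$ are uniform in time. Proposition 2(iii) therefore forces $\varepsilon_h+\varepsilon_r\ge cr^{-4}$ on a system with no uncertainty, for every mesh and every choice of snapshots. By Lemma 1, the actual Hausdorff error is at least as large. Worst-case gains from splitting thus require bases that are also local in time.

### A. Proof of Proposition 1

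*1) The cosine model.* The function $e=\Pi_ru-u_r$ equals $\mathcal D\Pi_r(f(u)-f(u_r))$. Hence

$$
\|e(t)\|\le C\int_0^t\big(\|e\|+\|\Pi_r^\perp u\|\big)\,ds .
$$

By Lemma 2(ii), both $\int_0^T\|\Pi_r^\perp u\|\,ds$ and $\|\Pi_r^\perp u(T)\|$ are at most $Cr^{-4}$. Gronwall's lemma proves (i).

*2) Isolating the rough term.* Fix $\bar p\in P$, keep the notation of (4), and form $\mathcal D$ with the coefficient $\bar d$. Define

$$
\Theta(z)=\Theta(x,t,z)=\bar f(\bar u+z)-\bar f(\bar u)-\bar f'(\bar u)z .
$$

This function does not depend on $p$. It satisfies $|\Theta|\le Cz^2$ and $|\partial_z\Theta|\le C|z|$, and $\partial_z\Theta$ is $C$-Lipschitz in $z$. Equation (4) becomes

$$
\partial_t\delta+\bar dA\delta=\bar f'(\bar u)\delta+\Theta(\delta)+F_0+F_1,
$$

where

$$
F_0=-\Delta d\,A\bar u+\sum_l\Delta\theta_lf_l(\bar u),\qquad F_1=-\Delta d\,A\delta+\sum_l\Delta\theta_l\big(f_l(u)-f_l(\bar u)\big).
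$$

Each difference $f_l(u)-f_l(\bar u)$ is $\delta$ times a function bounded in $H^1$. Lemma 2(iii), (1) and (3) therefore give

$$
[F_1]_1\le C\rho^2,\qquad[\mathcal D\Theta(\delta)]_2\le C\rho^2. \tag{9}
$$

Let $\delta_1$ solve $\partial_t\delta_1+\bar dA\delta_1=\bar f'(\bar u)\delta_1+F_0$ with $\delta_1(0)=\delta(0)$. It depends linearly on $(\Delta d,\Delta\theta,\Delta\xi)$. Thus $\bar u(T)+\delta_1(T)$ lies in a space $Z$ that is independent of $p$ and has dimension at most $2Q+2$.

The remainder $\delta_2=\delta-\delta_1-\mathcal D\Theta(\delta)$ vanishes at $t=0$ and solves

$$
\partial_t\delta_2+\bar dA\delta_2=\bar f'(\bar u)\delta_2+\bar f'(\bar u)\mathcal D\Theta(\delta)+F_1 .
$$

By (9), (1) and Lemma 2(i),

$$
u(T;p)\in Z+\mathcal D\Theta(\delta)(T)+\delta_2(T),\qquad[\delta_2(T)]_3\le C\rho^2. \tag{10}
$$

*3) One parameter.* By (9) and (10), the space $Z+\operatorname{ran}\Pi_N$ approximates $\mathcal R$ within $C\rho^2N^{-2}$. If $m=1$, cover $P$ by $N$ intervals of length $\rho/N$ and apply this estimate in each. The sum of the resulting spaces has dimension at most $(2Q+3)N$ and error at most $C\rho^2N^{-4}$. This proves (ii).

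*4) Any number of parameters.* Let $J$ be a positive integer and $N=J^2$. Divide $\Omega$ into $J$ equal intervals $I_i$, and let $\tilde\delta$ be the piecewise affine interpolant of $\delta(T)$. By Lemma 2(iii) and (1), the functions $|\delta|$, $|\tilde\delta|$ and $|\partial_x\tilde\delta|$ are at most $C_0\rho$, and

$$
\|\delta(s)-\tilde\delta\|\le C\rho\,(T-s+J^{-2}).
$$

Introduce the levels $z_j=C_0\rho j/J$, $|j|\le J$. For each $i$, choose $j$ such that $|\tilde\delta-z_j|\le C\rho/J$ on $I_i$, and set

$$
\tilde\Theta=\Theta(z_j)+\partial_z\Theta(z_j)(\tilde\delta-z_j)\quad\text{on }I_i\times[0,T].
$$

We have $|\Theta(\delta)-\Theta(\tilde\delta)|\le C\rho|\delta-\tilde\delta|$ and $|\Theta(\tilde\delta)-\tilde\Theta|\le C\rho^2J^{-2}$. Hence (2) gives

$$
\big\|\Pi_N^\perp\mathcal D(\Theta(\delta)-\tilde\Theta)(T)\big\|\le C\rho^2\int_0^Te^{-\tau N^2/B}(\tau+J^{-2})\,d\tau\le C\rho^2N^{-3}. \tag{11}
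$$

For every $p$, the function $\tilde\Theta$ belongs to the span $\mathcal Y$ of the $3J(2J+1)$ functions

$$
\mathbf 1_{I_i}\Theta(z_j),\qquad \mathbf 1_{I_i}\partial_z\Theta(z_j),\qquad x\,\mathbf 1_{I_i}\partial_z\Theta(z_j).
$$

By (10) and (11), the space $Z+\operatorname{ran}\Pi_N+(\mathcal D\mathcal Y)(T)$ approximates $\mathcal R$ within $C\rho^2N^{-3}$. Its dimension is at most $2Q+2+10N$, which proves (iii). ∎

### B. Proof of Proposition 2

We use the classical averaging argument for widths in Hilbert space; see [3]. Suppose that a randomly chosen profile $g$ satisfies

$$
\mathbb E\|g\|^2\ge\tfrac34,\qquad\mathbb E(g,\varphi)^2\le C_1/k\quad\text{whenever }\|\varphi\|=1. \tag{12}
$$

If $k\ge2C_1r'$, summing over an orthonormal basis of $X'$ gives $\mathbb E\operatorname{dist}(g,X')^2\ge\frac14$. Choose such a $k$ with $k\asymp r$, and apply Lemma 3 with $\kappa=\frac14$. For every $X$ of dimension at most $r$, one of the sampled states then satisfies

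$$
\operatorname{dist}(u,X)\ge c\sigma^2r^{-4}. \tag{13}
$$

It remains to produce (12). We write $\hat\varphi(\omega)=\int_{-1}^1\varphi(y)e^{i\omega y}dy$, so that $\int_{\mathbb R}|\hat\varphi|^2=2\pi$.

*1) A sinusoidal reaction.* Take $H(z)=-\cos kz$ and $U=(1+q_1)e^{T-t}\cos x$, with $q_1$ uniform in $[0,1]$ and the other coordinates zero. The profiles at time $T$ are $\sin(k(1+q_1)y)$. Their squared norms are at least $1-1/(2k)$, and

$$
\mathbb E(g,\varphi)^2\le\int_0^1|\hat\varphi(k(1+q_1))|^2dq_1\le2\pi/k .
$$

Now (13) with $\sigma=\rho$ proves (i).

For (iii), take $D=\{0\}$ and $\sigma=1$. Choose $t\in[T/2,T]$ so that $e^{T-t}$ is uniform in $[1,e^{T/2}]$, and use the same computation.

*2) A Rudin–Shapiro reaction.* Let $n$ be a power of two and $k=n^2$. By [14], there are signs $\epsilon_j$ such that $|\sum_{j=n}^{2n-1}\epsilon_je^{ijz}|\le\sqrt{2n}$ for all real $z$. Put

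$$
H(z)=-\frac1{\sqrt n}\sum_{j=n}^{2n-1}\epsilon_j\cos(jnz),\qquad\text{so that}\qquad h(z)=\frac1{\sqrt n}\sum_{j=n}^{2n-1}\epsilon_j\frac jn\sin(jnz).
$$

Bernstein's inequality gives $|H^{(i)}|\le\sqrt2(2k)^i$. Take

$$
U=2\pi q_1+b\,e^{T-t}\cos x,\qquad b=1+q_2/2,
$$

with $q$ uniform in $D=[0,1/n]^2\times\{0\}^{m-2}$. Then (5) holds, and the profiles at time $T$ are $g(y)=h(2\pi q_1+by)$.

The shift $2\pi q_1$ runs through a full period of $h$. Orthogonality in $q_1$ gives $\mathbb E\|g\|^2=\frac1n\sum_j(j/n)^2\ge1$ and

$$
\mathbb E_{q_1}(g,\varphi)^2=\frac1{2n}\sum_j\Big(\frac jn\Big)^2|\hat\varphi(jnb)|^2\le\frac2n\sum_j|\hat\varphi(jnb)|^2 .
$$

As $q_2$ varies, $jnb$ is uniform in $[jn,jn+j/2]$. These intervals are disjoint and have length at least $n/2$. Therefore

$$
\mathbb E(g,\varphi)^2\le\frac2n\cdot\frac2n\cdot2\pi=\frac{8\pi}k ,
$$

which is (12).

Choose $\sigma=\min\{1,\rho n\}$. Then $\operatorname{diam}P=\sigma/n\le\rho$. Since $n^2\asymp r$, (13) proves (ii). ∎

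### C. Proof of Proposition 3

The parameters served by one space can now form an arbitrary set. We construct profiles that are hard to approximate on *every* set occupying a fraction $1/K$ of $D$.

*1) The family.* We prescribe $U(x,T;q)=Y_q(\cos x)$ for a polynomial $Y_q$. A large constant $C_*$ will be fixed last.

If $m=1$, take

$$
Y_q(y)=y+q,\qquad D=[0,K],\qquad\sigma=1/K,\qquad k=\lceil C_*r\ell\rceil .
$$

If $m\ge2$, fix distinct points $y_1^0,\dots,y_m^0\in(-1,1)$. Let $W_q$ be the Hermite polynomial of degree less than $2m$ with $(W_q,W_q')(y_i^0)=(q_i,q_{i+1})$, where $q_{m+1}=q_1$. Take

$$
Y_q(y)=y+\beta W_q(y),\quad D=[0,1]^m,\quad\sigma=1,\quad k=\big\lceil C_*\max\{r\ell,K^{1/m}\sqrt{r\ell}\}\big\rceil .
$$

Here $U_x=-(e^{T-t}+O(\beta))\sin x$. We fix $\beta>0$ so small that $|U_x|\ge\frac12\sin x$ and $\frac12\le Y_q'\le\frac32$ on $[-1,1]$.

In both cases, $\log(kK)\le C\ell\log C_*$.

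*2) The reaction.* Fix $\Psi\in C_c^\infty(-1,2)$ whose derivative $\psi$ equals one on $[0,1]$. With independent random signs, put

$$
H(z)=\sum_{j\in\mathbb Z}\epsilon_j\Psi(kz-j).
$$

Then (5) holds with a fixed $\Lambda$. We compare the profiles $g_q=h\circ Y_q$ with the vector-valued functions

$$
\tilde g_q(y)=\big(\psi(kY_q(y)-j)\big)_{j\in\mathbb Z},
$$

whose values carry the Euclidean inner product. We have $1\le|\tilde g_q(y)|\le C$. Moreover, $\tilde g_q(y)$ and $\tilde g_{q'}(y)$ are orthogonal outside the set

$$
O(q,q')=\{y\in[-1,1]:k|Y_q(y)-Y_{q'}(y)|\le3\}.
$$

The mean of $(g_q,g_{q'})$ over the signs is $(\tilde g_q,\tilde g_{q'})$. Only $O(k)$ signs affect $(g_q,g_{q'})$, and each changes it by at most $C/k$, because $Y_q',Y_{q'}'\ge\frac12$. By McDiarmid's bounded differences inequality [17], a deviation larger than $s$ has probability at most $2e^{-cks^2}$. Both inner products are $Ck$-Lipschitz in $(q,q')$. A union bound over a net of mesh $k^{-2}$ therefore yields signs with

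$$
|(g_q,g_{q'})-(\tilde g_q,\tilde g_{q'})|\le\omega:=C\sqrt{\log(kK)/k}\qquad\text{for all }q,q'\in D. \tag{14}
$$

Fix these signs. From now on, $S\subset D$ is any Borel set with $|S|\ge|D|/K$, and $\mathbb E$ averages over independent uniform points $q,q'\in S$.

*3) Removing crowded points.* We claim that there are constants $c_1,C$ with the following property. Given $c_2>0$, put $\lambda=c_2/r'$. If $C_*$ is large enough, there are sets $E_q\subset[-1,1]$, jointly measurable in $(q,y)$, with

$$
\mathbb E|E_q|\ge c_1,\qquad\mathbb E\,|E_q\cap O(q,q')|^2\le C\lambda. \tag{15}
$$

For $m=1$, take $E_q=[-1,1]$. The set $O(q,q')$ is empty unless $|q-q'|\le3/k$. Since $|S|\ge1$, this event has probability at most $6/k\le\lambda$.

For $m\ge2$, we discard points of high multiplicity, a device familiar from Kakeya-type problems. Define linear maps $L_y:\mathbb R^m\to\mathbb R^2$ and a kernel on $\mathbb R^2$ by

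$$
L_yq=\beta\big(W_q(y),W_q'(y)\big),\qquad\vartheta(z_1,z_2)=\frac{\mathbf 1_{\{|z_1|\le3,\ |z_2|\le k\}}}{1+|z_2|}.
$$

The set $O(q,q')$ has at most $4m$ components. On a component $I$ of positive length, Markov's inequality for polynomials gives $k|Y_q'-Y_{q'}'|\le C/|I|$. Since also $|I|\le2$ and $|Y_q'-Y_{q'}'|\le1$, we have $|I|\le C\vartheta(kL_y(q-q'))$ for every $y\in I$. Thus, for every measurable $E\subset[-1,1]$,

$$
|E\cap O(q,q')|^2\le4m\sum_I|E\cap I|\,|I|\le C\int_E\vartheta\big(kL_y(q-q')\big)\,dy. \tag{16}
$$

Put

$$
V_y(z)=\mathbb E_{q'}\,\vartheta\big(k(z-L_yq')\big),\qquad E_q=\{y\in[-1,1]:V_y(L_yq)\le\lambda\}.
$$

Averaging (16) with $E=E_q$ gives the second inequality in (15).

For the first, note that $\int_{\mathbb R^2}V_y\le Ck^{-2}\log k$. Hence the set $\mathcal B_y=\{V_y>\lambda\}$ satisfies

$$
|\mathcal B_y|\le\frac{C\log k}{\lambda k^2}\le\frac{C\log C_*}{c_2C_*^2}\,K^{-2/m}. \tag{17}
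$$

Consider, for nonnegative integrable functions $F_i$, the Brascamp–Lieb inequality

$$
\int_{\mathbb R^m}\prod_{i=1}^mF_i(L_{y_i}q)^{1/2}\,dq\le C\prod_{i=1}^m\Big(\int_{\mathbb R^2}F_i\Big)^{1/2}. \tag{18}
$$

At $y_i=y_i^0$ we have $L_{y_i}q=\beta(q_i,q_{i+1})$. The left side is then the trace of a product of $m\ge2$ Hilbert–Schmidt operators. Such a trace is at most the product of their Hilbert–Schmidt norms, which gives (18).

By [15, Theorem 1.1], a Brascamp–Lieb inequality that holds for given surjective linear maps also holds, with the same exponents and a uniform constant, for all sufficiently close maps. So (18) holds uniformly for $y_i\in I_i$, where the $I_i\subset(-1,1)$ are fixed disjoint intervals of a common length $2c_1$.

Apply (18) to the indicators of the sets $\mathcal B_{y_i}$. For large $C_*$, (17) shows that the set of $q$ with $L_{y_i}q\in\mathcal B_{y_i}$ for all $i$ has measure at most $1/(2K)\le|S|/2$. Therefore

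$$
\sum_{i=1}^m\mathbb P(y_i\in E_q)\ge\tfrac12 .
$$

Averaging over $y_i\in I_i$ gives $\mathbb E|E_q|\ge c_1$ and completes the proof of (15).

*4) The rank estimate.* Let $b_q=\mathbf 1_{E_q}\tilde g_q$. The operator $\mathbb E\,b_q\otimes b_q$ has squared Hilbert–Schmidt norm $\mathbb E(b_q,b_{q'})^2$, which is at most $C\lambda$ by (15). Thus every orthogonal projector $\Pi$ of rank at most $r'$ satisfies

$$
\mathbb E\|\Pi b_q\|^2=\operatorname{tr}\big(\Pi\,\mathbb E\,b_q\otimes b_q\big)\le C\sqrt{r'\lambda}=C\sqrt{c_2}.
$$

It follows that

$$
c_1\le\mathbb E(b_q,\tilde g_q)\le Cc_2^{1/4}+C\big(\mathbb E\|(I-\Pi)\tilde g_q\|^2\big)^{1/2}.
$$

Fixing $c_2$ small, we obtain $\mathbb E\|(I-\Pi)\tilde g_q\|^2\ge c_3^2$, with $c_3\in(0,1)$ independent of $C_*$.

We transfer this bound to $g_q$. By the optimality of POD (Schmidt's theorem), the least mean-square distance from a family to an $r'$-dimensional space is the trace of its Gram operator minus the sum of the $r'$ largest eigenvalues. By (14), the Gram operators of $g_q$ and $\tilde g_q$ differ by at most $\omega$ in trace and in Hilbert–Schmidt norm. By Ky Fan's maximum principle, the sums of their $r'$ largest eigenvalues differ by at most $\sqrt{r'}\omega$. Since $\sqrt{r'}\omega\le C\sqrt{(\log C_*)/C_*}$, a large $C_*$ gives

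$$
\mathbb E\operatorname{dist}(g_q,X')^2\ge c_3^2-(1+\sqrt{r'})\,\omega\ge c_3^2/4\qquad\text{whenever }\dim X'\le r'. \tag{19}
$$

*5) Conclusion.* Take the system of Lemma 3 with $\kappa=c_3/4$. Suppose that $X_1,\dots,X_K$, each of dimension at most $r$, approximate its reachable set within $\varepsilon$. The closed sets

$$
S_j=\{q\in D:\operatorname{dist}(u(T;\sigma q),X_j)\le\varepsilon\}
$$

cover $D$, so one of them has measure at least $|D|/K$. By (19), it contains a point $q$ with $\operatorname{dist}(g_q,X_j')\ge c_3/2$. Then (6) gives $\varepsilon\ge c\sigma^2k^{-4}$. Substituting the values of $\sigma$ and $k$ proves the proposition. ∎

## IV. Illustrations

Theorem 1 determines the dimension needed to guarantee a Hausdorff error $\varepsilon$ on a parameter box of diameter $\rho$. Table I gives its order as $\varepsilon\to0$.

**Table I. Worst-case dimension needed for accuracy $\varepsilon$.**

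| | $\varepsilon^{1/8}\le\rho\le1$ | $\varepsilon^{1/2}\le\rho\le\varepsilon^{1/8}$ |
|---|---|---|
| $m=1$ | $\rho^{1/2}\varepsilon^{-1/4}$ | $\rho^{1/2}\varepsilon^{-1/4}$ |
| $m\ge2$ | $\varepsilon^{-1/4}$ | $\rho^{2/3}\varepsilon^{-1/3}$ |

**One parameter.** Shrinking the box lowers the required dimension from the outset. On the range of its solutions, the extremal system of Section III-B is

$$
\partial_tu=\partial_{xx}u+\frac{c_0^3\rho^2}{k^2}\sin\frac{k(u-1/2)}{c_0\rho},\qquad u_0=\tfrac12+c_0e^T(\rho+p)\cos x,
$$

with $p\in[0,\rho]$ and $k\asymp r$.

**Two parameters.** Shrinking the box does not change the order of the dimension until $\rho\asymp\varepsilon^{1/8}$. In the Rudin–Shapiro example, the uncertain mean of the initial state separates about $\sqrt r$ harmonics of the reaction. The uncertain amplitude then moves each harmonic across about $\sqrt r$ spatial frequencies. A box of side about $r^{-1/2}$ thus excites about $r$ independent directions.

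**Allen–Cahn and logistic reactions.** After rescaling, the two examples of [1] belong to our class with $m=2$, so the upper bounds apply to them. Our lower bounds concern the class as a whole and make no claim about these polynomial reactions.

## V. Conclusion

We determined, up to constants, the best worst-case accuracy of a reduced-order certificate at a fixed time for the class of [1], jointly in the dimension and the diameter of the parameter set. For two or more parameters, the cosine model is worst-case optimal for all $\rho\ge r^{-1/2}$, and more than $r^{m/2}$ pieces are needed to improve its exponent.

Two questions remain open. For $m\ge2$ and $K$ much larger than $r^{m/2}$, the bounds of Theorem 2(iii) do not match. Also, parts (ii) and (iii) of Proposition 1 construct accurate spaces, but we have not shown that Galerkin models on these spaces reach the same accuracy.
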